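# Optimal nonparametric regression from group tests when the pools cannot depend on the covariates

Claude

*Autonomous unpublished manuscript*

**Abstract:** In many screening studies, specimens are pooled without access to the covariates, and the conditional probability of infection is estimated afterwards. We determine how accurate this estimate can be made with $J$ tests, when pools may overlap and may be chosen sequentially. For a uniform covariate, a Sobolev class of curves, and a fixed overall prevalence $\delta\le 1/5$ known to first order, we obtain the exact asymptotic minimax risk over all such protocols. We express it as an equivalent number of individually observed subjects. With error-free tests and disjoint pools, a test is worth at most one subject. With the best protocols it is worth between 12.33 and 12.40 subjects when $\delta=0.01$. For independent test errors of known rates that do not depend on pool size, its worth is asymptotic to $C/\{\delta\log(1/\delta)\}$ as $\delta\to0$, where $C$ is the Shannon capacity of the assay. One stage of testing attains this value. We also find the order of the optimum when the pool size and the number of tests per specimen are limited.

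**Keywords:** binary regression; channel capacity; minimax risk; optimal design; Pinsker constant; pooled data; retesting.

**AMS subject classification:** 62G08, 62K05

## 1 Introduction

We study the estimation of $p(x)=P(Y=1\mid X=x)$, where $Y$ indicates infection, $X$ is a covariate, and $Y$ is accessible only through tests on pooled specimens (Dorfman, 1943). Parametric methods were developed by Vansteelandt et al. (2000) and Xie (2001), among others. Delaigle and Meister (2011) gave the first nonparametric estimator. They divided the individuals at random into disjoint groups of bounded size, and showed that the usual convergence rates are preserved.

The purpose of pooling is to save tests, and rates at a fixed prevalence do not show how many are saved. Delaigle and Hall (2012) let the prevalence $\delta$ tend to zero. They found that, if individuals with nearly equal covariates are pooled together, $J$ tests can give the rate of an ungrouped sample of size $J/\delta$. As they noted, the covariates are not always available when the pools are formed. The laboratory can still retest specimens, use overlapping pools and react to earlier results. Zhang et al. (2013) and Wang et al. (2014) used such data in parametric and single-index models. To our knowledge, the best accuracy obtainable in this way has not been determined.

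We call a protocol *blind* if it does not use the covariates, and we optimise jointly over all blind protocols and all estimators. We assume a uniform covariate, a Sobolev class of curves, integrated squared error, and a prevalence $\delta\le1/5$ known up to a factor $1+o(1)$. Tests are the only cost. Test errors are independent, with known rates unaffected by pool size. Let $N_J$ be the size of an ungrouped, error-free sample with the same minimax risk as the best use of $J$ tests. Let $H$ be the binary entropy function; logarithms are natural. The main results are as follows.

1. At fixed prevalence, $N_J/J$ converges. The limit is the supremum, over protocols, of the sum of squared correlations between the statuses and their posterior probabilities, divided by the number of tests.
2. With error-free tests the limit equals one for disjoint pools, however their sizes are chosen. For unrestricted protocols it is at most $\log2/\{H(\delta)-\delta^2\}$. At $\delta=0.01$, a classical search for the infected individuals comes within 0.5% of this bound.
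3. For an assay of fixed capacity $C$, we have $N_J\sim CJ/H(\delta)$ whenever $\delta\to0$ and $J/\log(1/\delta)\to\infty$. All the pools can be fixed in advance.
4. Suppose that each specimen enters at most $r$ tests, with $r$ fixed, that pools have size at most $n$, and that the false positive rate is $p_1$. Then $N_J$ has order $J\min(n\delta,\rho)/\rho^r$, where $\rho=\max(p_1,\delta^{1/r})$, provided that $\delta$ times this quantity diverges.

Compared with homogeneous pooling, disjoint random pooling therefore needs more tests by a factor of order $1/\delta$. Only a factor of order $\log(1/\delta)$ is due to the absence of the covariates.

The closest lower bounds come from inference under communication constraints (Ahlswede and Csiszár, 1986; Hadar et al., 2019; Liu, 2021). We take from that work the idea of controlling statistical information by mutual information. Liu found a logarithmic loss for one-way communication about rare events, and ours has the same origin. Those papers concern a hypothesis test or a single parameter, and allow arbitrary messages. Here the target is a curve and the messages must be pooled tests.

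Capacity is known to govern the *identification* of infected individuals (Malyutov, 1978; Scarlett and Cevher, 2016; Aldridge et al., 2019). The factor $\delta^{-1/r}$ also appears there when specimens can be divided only $r$ times (Gandikota et al., 2019; Gebhard et al., 2022). Lower bounds for identification do not apply to estimation, because an estimator can accumulate weak evidence from arbitrarily many individuals without identifying any of them. Our bounds cover that possibility.

Section 2 describes the protocols and an estimator that applies to any protocol repeated over batches. Section 3 gives the exact minimax risk, and Section 4 evaluates it. Section 5 treats imperfect tests and laboratory constraints. Section 6 considers general covariates and laboratories that know part of them. Proofs are in the Appendix.

## 2 Model and methodology

Let $(X_i,Y_i)$, $i=1,\ldots,N$, be independent copies of $(X,Y)$, and put $\bar p=Ep(X)$. Individual $i$ is a *case* if $Y_i=1$.

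A *protocol* $\Pi$ with $J$ tests specifies a finite $N$, which may be arbitrarily large, and pools $G_1,\ldots,G_J\subset\{1,\ldots,N\}$. The pool $G_j$ is a function of the earlier results $Y_1^*,\ldots,Y_{j-1}^*$ and of a random element $\omega$ independent of the data. Empty pools are allowed. Given the data, $\omega$ and the earlier results, $Y_j^*$ equals one with probability $p_1$ if $G_j$ contains no case, and with probability $1-p_2$ otherwise. The statistician observes all the $X_i$ and the *record* $\mathcal T=(\omega,Y_1^*,\ldots,Y_J^*)$.

For $r,n\in\{1,2,\ldots,\infty\}$, let $\mathcal D(r,n)$ be the class of protocols in which no individual enters more than $r$ pools and no pool has more than $n$ members. A protocol is *one-stage* if its pools depend only on $\omega$. The designs of Delaigle and Meister (2011) are one-stage members of $\mathcal D(1,n)$.

The law of the statuses and the record depends on $p$ only through $\bar p$. We use a subscript $a$ for calculations made with $\bar p=a$. Let $R_i=P_a(Y_i=1\mid\mathcal T)$, and define

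$$
V_\Pi(a)=\sum_{i=1}^N\operatorname{var}_a(R_i),\qquad
\mathcal E_\Pi(a)=\frac{V_\Pi(a)}{Ja(1-a)},\qquad
\mathcal E_{r,n}(a)=\sup_{\Pi\in\mathcal D(r,n)}\mathcal E_\Pi(a).
\tag{2.1}
$$

The supremum includes all numbers of tests. We call $\mathcal E_\Pi$ the *yield* of $\Pi$. It is the sum of the squared correlations between $Y_i$ and $R_i$, divided by $J$.

To construct an estimator, apply a protocol for $M$ individuals independently to $B$ batches, so that $N=BM$. Give each individual a score $U_i\in[-1,1]$ computed from the record of its batch. Since the protocol is blind, $U_i$ and $X_i$ are independent given $Y_i$. Hence $E(U_i\mid X_i)$ is an affine function of $p(X_i)$. Its average slope, and the average second moment of the scores, are given by

$$
D(a)=\frac1M\sum_{i=1}^M\{E_a(U_i\mid Y_i=1)-E_a(U_i\mid Y_i=0)\},\qquad
v(a)=\frac1M\sum_{i=1}^ME_aU_i^2 .
$$

Let $\varphi_{2l-1}(x)=\sqrt2\cos(2\pi lx)$ and $\varphi_{2l}(x)=\sqrt2\sin(2\pi lx)$. When $X$ is uniform on $[0,1]$, we take

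$$
\widehat p(x)=\widehat a+\frac1{ND(\widehat a)}\sum_{k\ge1}\lambda_k\varphi_k(x)\sum_{i=1}^NU_i\varphi_k(X_i),
\tag{2.2}
$$

where $\widehat a$ estimates $\bar p$ and the $\lambda_k$ are the weights of Pinsker (1980), recalled in Section A.1. For disjoint pools of equal size, with $U_i$ the result of the pool containing $i$, this is a series version of the estimator of Delaigle and Meister. Other smoothers are treated in Section 6.1.

## 3 Asymptotic properties

We let $J\to\infty$ and impose the following assumptions.

**Condition A**

(A1) $X$ is uniform on $[0,1]$.

(A2) $p$ belongs to the class $\mathcal P$ of functions with values in $[0,1]$ of the form

$$
p=\delta\Big(1+\theta_0+\sum_{k\ge1}\theta_k\varphi_k\Big),\qquad
|\theta_0|\le\epsilon_J,\qquad \sum_{k\ge1}k^{2\beta}\theta_k^2\le Q .
$$

Here $\beta>1/2$ and $Q>0$ are fixed, $0<\delta\le1/5$, and $0\le\epsilon_J\to0$. These quantities are known.

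(A3) $p_1$ and $p_2$ are known, and $\Delta=1-p_1-p_2\ge\Delta_0$ for a fixed $\Delta_0>0$.

Condition (A2) gives the designer a first-order value of the overall prevalence. The relative risk $p/\delta$ ranges over a class that does not shrink. Condition (A1) covers any known continuous distribution on the line, if smoothness and error are measured on the quantile scale.

Define

$$
\mathrm{Risk}_J(r,n)=\inf_{\Pi}\,\inf_{\widehat p}\,\sup_{p\in\mathcal P}\ \delta^{-2}E\int_0^1(\widehat p-p)^2,
$$

where $\Pi$ ranges over the members of $\mathcal D(r,n)$ with $J$ tests and $\widehat p$ ranges over all estimators. Put

$$
\Psi(m)=\{Q(2\beta+1)\}^{1/(2\beta+1)}\Big\{\frac{\beta}{(\beta+1)m}\Big\}^{2\beta/(2\beta+1)} .
$$

The *equivalent sample size* $N_J(r,n)$ is defined by

$$
\mathrm{Risk}_J(r,n)=\Psi\{N_J(r,n)\,\delta/(1-\delta)\}.
\tag{3.1}
$$

**Theorem 3.1.** *Assume Condition A, with $\delta,p_1,p_2$ fixed.*

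*(i) Let a fixed protocol $\Pi_0$, with $J_0$ tests and positive yield, be applied to $\lfloor J/J_0\rfloor$ independent batches. The minimax risk for these data is asymptotic to $\Psi\{J\mathcal E_{\Pi_0}(\delta)\,\delta/(1-\delta)\}$. It is attained by (2.2) with $U_i=P_\delta(Y_i=1\mid\mathcal T)-\delta$.*

*(ii) For all fixed $r,n\in\{1,2,\ldots,\infty\}$, we have $N_J(r,n)/J\to\mathcal E_{r,n}(\delta)$.*

Error-free individual testing has yield one, so part (i) justifies the terminology in (3.1). Part (ii) separates the choice of protocol from the smoothing problem, since the yield involves neither $\beta$ nor $Q$.

The lower bound rests on the next inequality. It holds at nonconstant curves and for any covariate distribution.

**Theorem 3.2.** *Let $X$ take values in any space. Suppose that $\bar p>0$ and $p\le a<1$. Let $\psi$ be bounded, with $E\{\psi(X)\mid Y=1\}=0$. For every protocol in $\mathcal D(r,n)$ with $J$ tests, the Fisher information at $t=0$ in the model $p(1+t\psi)$ is at most*

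$$
J\,\mathcal E_{r,n}(a)\,\frac a{1-a}\,E\{\psi^2(X)\mid Y=1\}.
$$

The bound does not involve $N$. The difficulty in proving it is that, when $p$ is not constant, every covariate can help to interpret every test. The proof removes this dependence by representing the cases as a homogeneous random subset of a larger, covariate-dependent set.

We now evaluate the yield for error-free tests. For an integer $\ell\ge1$, let $j=\lfloor\log_2\ell\rfloor$ and

$$
w_\ell(\delta)=j+1+\frac{(1-\delta)^{2^{j+1}-\ell}}{1-(1-\delta)^\ell}.
$$

**Theorem 3.3.** *Let $p_1=p_2=0$ and $0<\delta\le1/5$. Then $\mathcal E_{1,n}(\delta)=1$ for every $n$, and*

$$
\max_{\ell\ge1}\frac1{\delta\,w_\ell(\delta)}\ \le\ \mathcal E_{\infty,\infty}(\delta)\ \le\ \frac{\log2}{H(\delta)-\delta^2}.
\tag{3.2}
$$

Thus, with an error-free assay, blind disjoint pooling saves no tests in the minimax sense, even if the pool sizes are chosen sequentially. The proof shows that disjoint pools of size $n$ have yield

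$$
n\delta(1-\delta)^{n-1}/\{1-(1-\delta)^n\},
\tag{3.3}
$$

which is the probability that a positive pool contains exactly one case.

## 4 Numerical properties

Table 1 evaluates (3.2) and (3.3). The lower bounds use $\ell=7,14,69$ and $693$, and both bounds are rounded outwards.

*Table 1: Equivalent number of individual observations per error-free test.*

| $\delta$ | Disjoint, $n=5$ | Disjoint, $n=10$ | Optimum, lower bound | Optimum, upper bound |
|---|---|---|---|---|
| 0.1 | 0.80 | 0.59 | 2.11 | 2.20 |
| 0.05 | 0.90 | 0.79 | 3.47 | 3.54 |
| 0.01 | 0.98 | 0.96 | 12.33 | 12.40 |
| 0.001 | 1.00 | 1.00 | 87.44 | 87.68 |

The lower bound comes from a known procedure: test $\ell$ specimens together and, if the result is positive, locate the first case by binary search. See Zaman and Pippenger (2016), and Gallager and van Voorhis (1975) for the corresponding code. This procedure was designed to classify individuals. At these prevalences, no blind protocol designed for curve estimation can do appreciably better.

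## 5 Tests with imperfect accuracy

### 5.1 Unrestricted protocols

If a pool contains a case with probability $\nu$, the mutual information between its true status and its result is

$$
\iota(\nu)=H(p_1+\Delta\nu)-(1-\nu)H(p_1)-\nu H(p_2).
$$

The capacity of the assay is $C=\max_\nu\iota(\nu)$. It equals $\log2$ for error-free tests.

**Theorem 5.1.** *Assume Condition A, with $p_1,p_2$ fixed. If $\delta\to0$ and $J/\log(1/\delta)\to\infty$, then*

$$
N_J(\infty,\infty)\sim\frac{CJ}{H(\delta)},\qquad\text{that is,}\qquad
\mathrm{Risk}_J(\infty,\infty)\sim\Psi\Big\{\frac{CJ}{\log(1/\delta)}\Big\}.
$$

*The same holds if only one-stage protocols are allowed.*

To first order, sensitivity and specificity matter only through $C$, and sequential testing gives no advantage. The protocol in the proof uses independent random pools within batches containing a large but bounded expected number of cases. It misclassifies some individuals, and the factor $D(\widehat a)$ in (2.2) corrects for this. For that reason no upper bound on $J$ in terms of $\delta$ is needed.

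### 5.2 Limited specimens and pool sizes

That protocol uses each specimen in a number of tests of order $\log(1/\delta)$, and its pools have size of order $1/\delta$. A laboratory may be unable to do either. For finite $r$, put

$$
\rho=\max(p_1,\delta^{1/r}),\qquad \gamma=\min(n\delta,\rho)/\rho^{\,r}.
$$

**Theorem 5.2.** *Assume Condition A. Let $r<\infty$ be fixed, and let $\delta,n,p_1,p_2$ depend on $J$ in any way such that $J\delta\gamma\to\infty$. Then*

$$
c\le\liminf_{J\to\infty}\frac{N_J(r,n)}{J\gamma}\le\limsup_{J\to\infty}\frac{N_J(r,n)}{J\gamma}\le27,
$$

*where $c>0$ depends only on $r$ and $\Delta_0$. A one-stage protocol attains this order.*

The protocol is simple. Each batch is divided at random into groups, $r$ times independently, and $U_i$ indicates whether all $r$ pools containing $i$ are positive.

Without false positives, $\gamma=\min(n,\delta^{-1+1/r})$. If the pools can be large enough, allowing a second test of each specimen raises the worth of a test from order one to order $\delta^{-1/2}$. The two kinds of error have different effects. Under (A3), false negatives change only the constant. False positives change the order once $p_1$ is much larger than $\delta^{1/r}$. If $r$ and $p_1>0$ are both fixed, the worth of a test stays bounded as $\delta\to0$.

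## 6 Extensions

### 6.1 General covariates and other smoothers

The protocol of Theorem 5.1 can be combined with other smoothers, without knowledge of the covariate distribution. It is constructed in Section A.6 and depends on a tolerance $\varepsilon\in(0,1/10)$. It assigns scores to $N\sim CJ/\{(1+\varepsilon)H(\delta)\}$ individuals, whom we allocate to batches at random.

Let $w_1,\ldots,w_N$ be weights depending on $X_1,\ldots,X_N$. Let $\widetilde p=\sum_iw_iY_i$ be the estimator that would be used if their statuses were known. With $\bar U$ the mean score, put

$$
\widehat p=\widehat a+\sum_iw_i(U_i-\bar U)/D(\widehat a).
$$

**Theorem 6.1.** *Let $X$ have any distribution. Assume (A3) with $p_1,p_2$ fixed, $p\le c_0\delta$ for a constant $c_0$, and $|\bar p/\delta-1|\le\epsilon_J\to0$. Let $\delta\to0$ and $J/\log(1/\delta)\to\infty$. Suppose that $\sum_iw_i=1$, $\sum_i|w_i|=O_P(1)$, and $N\sum_iw_i^2\to\infty$ in probability. Then, for every $\eta>0$,*

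$$
\limsup_{J\to\infty}P\Big\{|\widehat p-\widetilde p|>\eta\Big(\delta\sum_iw_i^2\Big)^{1/2}\Big\}\le\frac{7(c_0+1)\varepsilon}{\eta^2}.
$$

Where $p$ has order $\delta$, the conditional standard deviation of $\widetilde p$ has order $(\delta\sum_iw_i^2)^{1/2}$. The error due to pooling can thus be made an arbitrarily small fraction of it. Local polynomial weights, in one or several dimensions, satisfy the conditions under the usual assumptions.

### 6.2 Partial knowledge of the covariates

Suppose that the pools may depend on $W_1,\ldots,W_N$, where $W_i$ is a function of $X_i$, such as an age band. Theorem 3.2 then remains valid for directions with $E\{\psi(X)\mid W,Y=1\}=0$, if its last factor is replaced by the essential supremum of $E\{\psi^2(X)\mid W,Y=1\}$. The proof in Section A.2 applies after conditioning on the $W_i$. Variation of risk within the strata visible to the laboratory is therefore subject to the same information bound.

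## 7 Conclusion

Under Condition A, the accuracy of regression from blind group tests is determined by how much of the variance of the individual statuses the tests explain. Disjoint pools explain at most as much as one error-free individual test each. Overlapping pools can explain far more, up to a limit set by the capacity of the assay.

Some questions remain open. At fixed prevalence we have bounded the optimal yield closely for error-free tests, but have not found it in closed form. Theorem 5.2 determines an order and not a constant. The protocol of Theorem 5.1 is decoded by exhaustive search within batches. Dilution is represented only through the limit on pool size.

## Appendix: Proofs

### A.1 Preliminaries

**Pinsker's weights.** For $m>0$, let $\lambda_k=(1-\kappa k^\beta)_+$, where $\kappa$ solves $\sum_kk^\beta\lambda_k=\kappa mQ$. Let $k_m$ be the number of nonzero weights. As $m\to\infty$, we have $\kappa\asymp m^{-\beta/(2\beta+1)}$, $k_m\asymp m^{1/(2\beta+1)}$ and

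$$
\kappa^2Q+m^{-1}\sum_k\lambda_k^2=m^{-1}\sum_k\lambda_k\sim\Psi(m).
\tag{A.1}
$$

See Tsybakov (2009, Chapter 3).

**Mutual information.** Let $d(s\|a)$ be the Kullback–Leibler divergence between Bernoulli laws. The statuses are independent. Given the past, each result depends on them only through the true status of its pool. Hence, for every protocol,

$$
\sum_iE_a\,d(R_i\|a)=\sum_iI(Y_i;\mathcal T)\le I(Y_1,\ldots,Y_N;\mathcal T)\le JC\le J\log2 .
\tag{A.2}
$$

For $a<1/2$ and $s\in[0,1]$, Ordentlich and Weinberger (2005) give

$$
d(s\|a)\ge(s-a)^2\,\frac{\log\{(1-a)/a\}}{1-2a}.
$$

Consequently

$$
\mathcal E_{r,n}(a)\le\frac{C(1-2a)}{a(1-a)\log\{(1-a)/a\}}.
\tag{A.3}
$$

**Test errors.** A protocol with imperfect tests can be simulated with error-free tests by including the errors in $\omega$. This refines the record, so it cannot decrease $V_\Pi$.

**Estimating $\bar p$.** Let $\mathcal I=[\delta(1-\epsilon_J),\delta(1+\epsilon_J)]$. Suppose that a statistic $T$ has mean $g(\bar p)$, where $g'\ge b>0$ on $\mathcal I$. The point $\widehat a\in\mathcal I$ minimising $|g(\widehat a)-T|$ satisfies

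$$
E(\widehat a-\bar p)^2\le\operatorname{var}(T)/b^2.
\tag{A.4}
$$

### A.2 Proof of Theorem 3.2

Given $X_i$, generate independent Bernoulli variables $Z_i$ and $Y_i'$ with means $p(X_i)/a$ and $a\{1+t\psi(X_i)\}$. Put $Y_i=Z_iY_i'$. For small $t$ this reproduces the model. Revealing $Z=(Z_1,\ldots,Z_N)$ to the statistician can only increase the information.

At $t=0$, the $Y_i'$ are independent Bernoulli$(a)$ variables, independent of the covariates and of $Z$. Given $Z$, the record is that of a protocol $\Pi^Z$ applied to the statuses $Y_i'$. This protocol is obtained from $\Pi$ by omitting from every pool the individuals with $Z_i=0$, so it belongs to $\mathcal D(r,n)$.

Let $R_i=P(Y_i'=1\mid Z,\mathcal T)$, and note that $R_i=a$ when $Z_i=0$. Given $Z$, the covariates are independent of $(Y_1',\ldots,Y_N',\mathcal T)$. The score of the complete data is $\sum_i\psi(X_i)(Y_i'-a)/(1-a)$. Its conditional expectation given the covariates, $Z$ and $\mathcal T$ is the score of these observations, and equals

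$$
\frac1{1-a}\sum_{i:Z_i=1}\psi(X_i)(R_i-a).
$$

Given $(Z,\mathcal T)$, the $X_i$ in this sum are independent and have the law of $X$ given $Y=1$. The summands are therefore conditionally independent and centred. The second moment of the score is

$$
E\{\psi^2(X)\mid Y=1\}\,\frac{E\,V_{\Pi^Z}(a)}{(1-a)^2}.
\tag{A.5}
$$

Finally, $V_{\Pi^Z}(a)\le Ja(1-a)\mathcal E_{r,n}(a)$. ∎

### A.3 Bounds for the risk

**Lemma A.1.** *The function $a\mapsto\mathcal E_{r,n}(a)(1-a)/a$ is nonincreasing.*

*Proof.* Let $a_0<a$ and $\Pi\in\mathcal D(r,n)$, and let the statuses have mean $a_0$. Include in $\omega$ independent Bernoulli variables $\zeta_i$ with mean $(a-a_0)/(1-a_0)$. Then the $Y_i'=\max(Y_i,\zeta_i)$ are independent Bernoulli$(a)$ variables.

Run $\Pi$, but replace a result by an independent Bernoulli$(1-p_2)$ variable whenever its pool contains an individual with $\zeta_i=1$. This defines a protocol $\Pi'\in\mathcal D(r,n)$. The modified record $\mathcal T'$, which excludes the auxiliary variables, is a record of $\Pi$ for the statuses $Y_i'$. It is independent of the $Y_i$ given the $Y_i'$. Hence

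$$
E(Y_i\mid\mathcal T')=(a_0/a)E(Y_i'\mid\mathcal T').
$$

Since $\mathcal T'$ is a function of the record of $\Pi'$, we obtain $V_{\Pi'}(a_0)\ge(a_0/a)^2V_\Pi(a)$. Now take suprema. ∎

In the next two lemmas, all parameters except $\beta$ and $Q$ may depend on $J$.

**Lemma A.2.** *Under Condition A, if $m\ge J\mathcal E_{r,n}(\delta)\delta/(1-\delta)$ and $m\to\infty$, then $\mathrm{Risk}_J(r,n)\ge\{1+o(1)\}\Psi(m)$.*

*Proof.* We use the van Trees approach to Pinsker's bound (Belitser and Levit, 1995). Fix $\varepsilon\in(0,1)$. Let the $\xi_k$ be independent, with a common smooth, compactly supported density having second moment at most one and Fisher information at most $1+\varepsilon$. Smooth truncation of the normal density gives such a law. Put

$$
\sigma_k^2=\frac{\lambda_k}{m\kappa k^\beta},\qquad \theta_0=0,\qquad\theta_k=(1-\varepsilon)^{1/2}\sigma_k\xi_k .
$$

Then $\sum_kk^{2\beta}\sigma_k^2=Q$. Since $m\kappa\asymp k_m^{\beta+1}$ and $\beta>1/2$,

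$$
\Big(\sum_k\sigma_k\Big)^2\le k_m\sum_k\sigma_k^2=O\Big(k_m^{-\beta}\sum_{k\le k_m}k^{-\beta}\Big)=o(1).
$$

Thus $|p/\delta-1|\le\eta$ on the support of the prior, for some $\eta\to0$.

Apply Theorem 3.2 with $a=\delta(1+\eta)$ and $\psi=\delta\varphi_k/p$. Here $E(\psi\mid Y=1)=0$ and $E(\psi^2\mid Y=1)\le1/(1-\eta)$. By Lemma A.1, the information for $\theta_k$ is at most $\{1+o(1)\}m$, uniformly over $k$, the support of the prior and the protocols.

On that support the likelihood is a polynomial in $\theta$, and it is positive on a set of observations that does not depend on $\theta$. The van Trees inequality (Gill and Levit, 1995) therefore applies to each coordinate. It bounds the Bayes squared error below by the reciprocal of the sum of the prior information and the mean information in the data. Since $(m+\sigma_k^{-2})^{-1}=\lambda_k/m$ for $k\le k_m$, the total Bayes risk is eventually at least

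$$
\frac{1-\varepsilon}{1+\varepsilon}\,m^{-1}\sum_k\lambda_k .
$$

The sum $\sum_kk^{2\beta}\theta_k^2$ has mean at most $(1-\varepsilon)Q$. It has $k_m$ independent terms, each bounded by $O\{1/(m\kappa^2)\}=O(1/k_m)$. By Hoeffding's inequality, the prior probability of $p\notin\mathcal P$ is exponentially small in $k_m$. By projection we may assume that $\widehat p/\delta$ lies in a fixed ball of $L^2$, so this event contributes $o\{\Psi(m)\}$ to the Bayes risk. Use (A.1) and let $\varepsilon\to0$. ∎

**Lemma A.3.** *Assume Condition A and consider the batch construction of Section 2. Suppose that $M\delta=O(1)$ and that $D$ is bounded below on $\mathcal I$ by a positive constant. Suppose also that $m\to\infty$, $\widehat a\in\mathcal I$, and*

$$
m\le\inf_{a\in\mathcal I}\frac{N\delta^2D^2(a)}{v(a)},\qquad
\sup_{p\in\mathcal P}E(\widehat a-\bar p)^2=O(\delta^2/m).
$$

*Then (2.2), with the weights corresponding to $m$, has maximal risk at most $\{1+o(1)\}\Psi(m)$.*

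*Proof.* Write $a=\bar p$, $D=D(a)$, $v=v(a)$ and $\widetilde\theta_k=(N\delta D)^{-1}\sum_iU_i\varphi_k(X_i)$. The Cauchy–Schwarz inequality gives $D^2a(1-a)\le v$. Hence $\delta=O(v)$ and $m=O(N\delta)$.

Given the statuses and records, the $X_i$ are independent, with the laws of $X$ given $Y=Y_i$. If $\int g=0$, then

$$
E\{g(X)\mid Y\}=\frac{Y-a}{a(1-a)}\int gp .
\tag{A.6}
$$

The conditional mean of $\widetilde\theta_k$ is thus $\theta_k\Lambda$, where

$$
\Lambda=\frac{\sum_iU_i(Y_i-a)}{NDa(1-a)},\qquad E\Lambda=1 .
$$

A batch with $K$ cases contributes at most $K+Ma$ in absolute value to the numerator, and $E(K+Ma)^2\le Ma+4(Ma)^2$. Therefore $\operatorname{var}\Lambda=O\{1/(N\delta)\}=O(1/m)$.

Next, $\varphi_k^2-1=\pm2^{-1/2}\varphi_{k'}$ for some $k'\ge k$. Applying (A.6) to this function, the expected conditional variance of $\widetilde\theta_k$ is at most $(v+\delta Q^{1/2}k^{-\beta})/(N\delta^2D^2)$. It follows that $\widetilde\theta_k$ is unbiased, with variance at most $\{1+O(k^{-\beta})\}/m$. Since $1-\lambda_k\le\kappa k^\beta$, (A.1) gives

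$$
E\sum_{k\ge1}(\lambda_k\widetilde\theta_k-\theta_k)^2\le\kappa^2Q+m^{-1}\sum_k\lambda_k^2+o(k_m/m)=\{1+o(1)\}\Psi(m).
$$

Coupling the statuses at two prevalences shows that $D(\cdot)$ has Lipschitz constant at most $4M$. Hence the ratio $\tau=D/D(\widehat a)$ satisfies $|\tau-1|=O(|\widehat a-a|/\delta)=O(\epsilon_J)$. Finally,

$$
\frac{\widehat p-p}\delta=\frac{\widehat a-a}\delta+\tau\sum_{k\ge1}(\lambda_k\widetilde\theta_k-\theta_k)\varphi_k+(\tau-1)\sum_{k\ge1}\theta_k\varphi_k .
$$

The first and third terms have mean squared norm $O(1/m)=o\{\Psi(m)\}$. All the bounds are uniform over $\mathcal P$. ∎

### A.4 Proof of Theorem 3.1

Let $\Pi_0$ involve $M$ individuals, and write $V=V_{\Pi_0}(\delta)$. For the stated scores, $v(\delta)=V/M$ and $D(\delta)=V/\{M\delta(1-\delta)\}$. Both functions are continuous, so in Lemma A.3 we may take $m\sim J\mathcal E_{\Pi_0}(\delta)\delta/(1-\delta)$.

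To estimate $\bar p$, average over the batches the result of the first nonempty pool, using zero if there is none. That pool is chosen independently of the statuses. The mean is therefore a nonzero, nonnegative combination of the functions $p_1+\Delta\{1-(1-a)^\ell\}$, $\ell\ge1$, and has a positive derivative. By (A.4), the mean squared error is $O(1/J)$. This proves the upper bound in (i).

For the lower bound in (i), repeat the proof of Lemma A.2 using (A.5). Here $V_{\Pi^Z}(a)$ is a sum over batches, each contributing at most $M$. With probability at least $1-M\eta$ no member of a given batch is omitted, and it then contributes $V_{\Pi_0}(a)$. By dominated convergence, $V_{\Pi_0}(a)\to V$. Hence the information for each coordinate is at most $\{1+o(1)\}m$, as required.

For (ii), Lemma A.2 gives $\limsup N_J/J\le\mathcal E_{r,n}(\delta)$. This number is finite by (A.3), and positive because $\Delta>0$. Repeating a member of $\mathcal D(r,n)$ on disjoint batches gives another member. Part (i) therefore yields $\liminf N_J/J\ge\mathcal E_{\Pi_0}(\delta)$ for every $\Pi_0$ in the class. ∎

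### A.5 Proof of Theorem 3.3

Put $q=1-\delta$.

*Disjoint pools.* Given the past, a new pool of size $\ell\ge1$ is negative with probability $q^\ell$. Its members have $R_i=0$ if it is negative and $R_i=\delta/(1-q^\ell)$ otherwise. Untested individuals have $R_i=\delta$. The expected contribution of the pool to $\sum_i(R_i-\delta)^2$ is

$$
\frac{\ell\delta^2q^\ell}{1-q^\ell}=\delta q\,\frac{\ell\delta q^{\ell-1}}{1-q^\ell}\le\delta q,
$$

with equality for $\ell=1$. This proves (3.3) and $\mathcal E_{1,n}(\delta)=1$.

*Upper bound in (3.2).* Given $\omega$, a sequence of results states that the members of the negative pools are not cases, and that an increasing event holds for the other statuses. Increasing events are positively correlated under a product measure (Harris, 1960). Hence $R_i\in\{0\}\cup[\delta,1]$.

The function $g(s)=-s^{-1}\log(1-s)=\sum_{k\ge0}s^k/(k+1)$ is increasing and convex, and

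$$
H(s)/\{s(1-s)\}=g(s)+g(1-s).
$$

Let $b=H(\delta)/(\delta q)$. By convexity and symmetry, $H(s)\le bs(1-s)$ on $[\delta,1-\delta]$, and this also holds at $s=0$. For $s=1-u$ with $0\le u<\delta$, the inequalities $g(u)\le g(\delta)$ and $1-u\ge q$ give

$$
H(s)-bs(1-s)\le u\log(\delta/u)\le\delta/e .
$$

Now $E\{R_i(1-R_i)\}=\delta q-\operatorname{var}R_i$ and $P(R_i>1-\delta)\le\operatorname{var}(R_i)/(1-2\delta)^2$. Therefore

$$
I(Y_i;\mathcal T)=H(\delta)-EH(R_i)\ge\Big\{b-\frac\delta{e(1-2\delta)^2}\Big\}\operatorname{var}R_i\ge\{H(\delta)-\delta^2\}\frac{\operatorname{var}R_i}{\delta q}.
$$

The last step uses $q\le e(1-2\delta)^2$ for $\delta\le1/5$. Sum over $i$ and apply (A.2).

*Lower bound in (3.2).* Arrange the individuals in a queue and test the first $\ell$ together. If the result is negative, remove them and repeat. Otherwise, locate the first case by testing initial segments. With $j=\lfloor\log_2\ell\rfloor$ and $b'=2^{j+1}-\ell$, use a search tree of depth $j$ for the first $b'$ positions and depth $j+1$ for the others. Remove the case and its predecessors. This ends a cycle.

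The results of a cycle depend only on the position of its case, so the cycles are independent and identically distributed. On average a cycle classifies $1/\delta$ individuals, and its mean number of tests is

$$
\frac1{1-q^\ell}+j+\frac{q^{b'}-q^\ell}{1-q^\ell}=w_\ell(\delta).
$$

Stop after $J$ tests, which involve at most $J\ell$ individuals. Classified individuals have $R_i=Y_i$. By the strong law of large numbers, the sum of $(Y_i-\delta)^2$ over completed cycles, divided by $J$, tends to $q/w_\ell(\delta)$. Fatou's lemma gives the bound. ∎

### A.6 Proof of Theorem 5.1

Lemma A.2 and (A.3) give the lower bound for the risk. For the upper bound we use random pools as in Malyutov (1978), with a threshold decoder as in Scarlett and Cevher (2016).

*The protocol.* Fix $\varepsilon\in(0,1/10)$, and let $\nu\in(0,1)$ maximise $\iota$. For a large fixed integer $\mu$, put

$$
M=\lfloor\mu/\delta\rfloor,\qquad L=\lceil(1+\varepsilon)\mu\log(M)/C\rceil,\qquad\alpha=1-(1-\nu)^{1/\mu}.
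$$

In each batch form $L$ pools, including each individual in each pool independently with probability $\alpha$. Let $\mathcal K=\{K\in\mathbb N:|K-\mu|\le\mu^{2/3}\}$ and $\iota_K=\iota\{1-(1-\alpha)^K\}$. By continuity of $\iota$, for large $\mu$,

$$
L\iota_K/K\ge(1+\varepsilon/2)\log M\qquad\text{for all }K\in\mathcal K.
\tag{A.7}
$$

*The scores.* Choose $\widehat K\in\mathcal K$ so that $p_1+\Delta\{1-(1-\alpha)^{\widehat K}\}$ is closest to the proportion of positive results in the batch. Let $P_S$ denote probability when $S$ is the set of cases. Say that $S$ *passes* if, for every nonempty $S'\subset S$,

$$
\prod_{j=1}^L\frac{P_S(Y_j^*\mid G_j\cap S)}{P_S\{Y_j^*\mid G_j\cap(S\setminus S')\}}\ge M^{(1+\varepsilon/4)|S'|},
\tag{A.8}
$$

with $0/0=0$. If exactly one set of size $\widehat K$ passes, let $U_i$ indicate membership of that set. Otherwise set all the scores in the batch to zero.

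*Decoding error.* Suppose that the true set $S_0$ has size $K\in\mathcal K$. Since $L\to\infty$, we have $P(\widehat K=K)\to1$.

Let $\chi_1,\ldots,\chi_K$ indicate which cases belong to a given pool, and let $Y^*$ be its result. By independence,

$$
I(\chi_i;Y^*\mid\chi_1,\ldots,\chi_{i-1})=I(\chi_i;Y^*,\chi_1,\ldots,\chi_{i-1}).
$$

By symmetry these quantities are nondecreasing in $i$, and their sum is $\iota_K$. For $S=S_0$, the expected logarithm of a factor in (A.8) is the sum of the last $|S'|$ of them, and so is at least $|S'|\iota_K/K$. The factors are independent, and their law does not depend on $\delta$. By (A.7) and the law of large numbers, $S_0$ passes with probability tending to one.

For another set $S$ of size $K$, take $S'=S\setminus S_0$. The pool memberships of $S'$ are independent of the results and the other memberships. The product in (A.8) therefore has expectation at most one, and $S$ passes with probability at most $M^{-(1+\varepsilon/4)|S'|}$. There are at most $2^KM^l$ sets with $|S'|=l$. Hence the probability that any of them passes tends to zero.

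The number $K$ of cases in a batch converges in law to a Poisson$(\mu)$ variable, with bounded moments, uniformly over $\bar p\in\mathcal I$. At most $K+2\mu$ individuals are misclassified. For the Poisson limit, the Cauchy–Schwarz and Chebyshev inequalities give

$$
E[(K+2\mu)1\{K\notin\mathcal K\}]\le\{(9\mu^2+\mu)\mu^{-1/3}\}^{1/2},
$$

which is below $\varepsilon\mu/2$ for large $\mu$. Fix such a $\mu$. For large $J$ and all $a\in\mathcal I$, it follows that

$$
P_a(U_i\ne Y_i)\le\varepsilon a,\qquad D(a)\ge1-2\varepsilon,\qquad v(a)\le(1+\varepsilon)a.
\tag{A.9}
$$

*The risk.* Spend $J_1=\lceil J/\log(1/\delta)\rceil=o(J)$ tests on disjoint pools of $\lfloor1/\delta\rfloor$ further individuals. The probability of a positive result has derivative of order $1/\delta$ on $\mathcal I$. By (A.4), $E(\widehat a-\bar p)^2=O(\delta^2/J_1)$.

Use the other tests on $\lfloor(J-J_1)/L\rfloor$ batches, so that $N\sim CJ/\{(1+\varepsilon)H(\delta)\}$. By (A.9), Lemma A.3 applies with

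$$
m\sim\frac{(1-2\varepsilon)^2}{(1+\varepsilon)^2}\,\frac{CJ}{\log(1/\delta)}.
$$

The protocol is one-stage, and $\varepsilon$ is arbitrarily small. ∎

### A.7 Proof of Theorem 5.2

The main step limits the number of cases whose posterior probability can be raised to any given level. Posterior probabilities are computed at prevalence $\delta$. Put $t_0=e^2\delta/(1-\delta)\le10\delta$.

**Lemma A.4.** *For every protocol in $\mathcal D(r,\infty)$ with $J$ tests, and every $t\ge t_0$,*

$$
E\sum_iR_i1\{R_i>t\}\le J(t_0/t)^{1/r}.
$$

*Proof.* Let $A=\{i:R_i>t\}$ and let $S$ be the set of cases in $A$. The left side equals $E|S|$ and is at least $tE|A|$.

Generate the test errors from independent uniform variables, and condition on these and on $\omega$. The record is then a function of the set $y$ of cases. Put $y^\circ=y\setminus S$ and $F=\{j:G_j\cap S\ne\emptyset\}$, so that $|F|\le r|S|$.

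The pair $(y^\circ,F)$ determines the record. Indeed, the earlier results determine $G_j$, and $G_j$ contains a case exactly when it meets $y^\circ$ or $j\in F$. In particular, $A$ is a function $A(y^\circ,F)$ of this pair. Also, $(y^\circ,S)$ determines $y$, and $P(y)=P(y^\circ)\{\delta/(1-\delta)\}^{|S|}$.

With $z=(t_0/t)^{1/r}\le1$, we obtain

$$
\begin{aligned}
E\{e^{2|S|}(1+t)^{-|A|}\}
&=\sum_yP(y^\circ)\,z^{r|S|}\,t^{|S|}(1+t)^{-|A|}\\
&\le\sum_{y^\circ}P(y^\circ)\sum_{F\subset\{1,\ldots,J\}}z^{|F|}\sum_{S\subset A(y^\circ,F)}\frac{t^{|S|}}{(1+t)^{|A(y^\circ,F)|}}\\
&=(1+z)^J .
\end{aligned}
$$

Remove the conditioning and apply Jensen's inequality. This gives $2E|S|-tE|A|\le Jz$, and hence $E|S|\le Jz$. ∎

*Upper bound for $N_J$.* Put $t_1=\delta/\rho^r=\min(1,\delta/p_1^r)$. For a fixed record, changing $Y_i$ from zero to one changes at most $r$ factors of the likelihood. If $p_1>0$, each is multiplied by at most $1/p_1$. Thus $R_i\le t_1$.

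Let $T$ be the set of tested individuals, so that $|T|\le nJ$. Since $R_i=\delta$ outside $T$, we have $E\sum_{i\in T}(R_i-\delta)=0$. Consequently

$$
V_\Pi(\delta)=E\sum_{i\in T}R_i(R_i-\delta)\le t_1E\sum_{i\in T}R_i=t_1\delta E|T|\le Jt_1n\delta .
\tag{A.10}
$$

We claim that also $V_\Pi(\delta)\le21Jt_1\rho$. For $r=1$, Theorem 3.3 and the remark on test errors in Section A.1 give $V_\Pi(\delta)\le J\delta=Jt_1\rho$.

Let $r\ge2$. For $s\le t_0$ we have $(s-\delta)^2\le2t_0\,d(s\|\delta)$, because the second derivative of $d(\cdot\|\delta)$ is at least $1/t_0$ there. By (A.2) and $\delta\le t_1\rho$,

$$
E\sum_i(R_i-\delta)^21\{R_i\le t_0\}\le2t_0J\log2\le14Jt_1\rho .
$$

By Lemma A.4 and $R_i\le t_1$,

$$
\begin{aligned}
E\sum_iR_i^21\{R_i>t_0\}
&=\int_0^{t_1}E\sum_iR_i1\{R_i>\max(t,t_0)\}\,dt\\
&\le J\int_0^{t_1}(t_0/t)^{1/r}\,dt\le2Jt_0^{1/r}t_1^{1-1/r}\le7Jt_1\rho .
\end{aligned}
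$$

This proves the claim. With (A.10), it gives $\mathcal E_{r,n}(\delta)\le21\gamma/(1-\delta)\le27\gamma$. Now apply Lemma A.2.

*Lower bound for $N_J$.* In this part, constants depend only on $r$ and $\Delta_0$. Put

$$
\ell=\min(n,\lfloor\rho/\delta\rfloor),\qquad s=\lceil1/\rho\rceil,\qquad M=\ell s\le2/\delta .
$$

In each of $r$ independent rounds, partition the batch uniformly at random into $s$ pools of size $\ell$. Let $U_i$ be the product of the $r$ results involving $i$. Use $\lfloor J/(rs)\rfloor$ batches. Since $J\rho\ge J\delta\gamma\to\infty$, we have $N\asymp J\ell$.

A case has $U_i=1$ with probability $(1-p_2)^r$. For a non-case this probability is never larger, and it equals $p_1^r$ if the batch contains no case. Hence $D(a)\ge(1-a)^M\Delta^r$, which is bounded away from zero on $\mathcal I$.

Condition on the statuses in a batch with $K$ cases, and consider one round. Attach to each pool an independent Bernoulli$(p_1)$ variable, which determines its result if it contains no case. Call the pool *marked* if this variable equals one or the pool contains a case. Every positive pool is marked. The number $Z$ of marked pools is at most $K$ plus a binomial variable with mean $sp_1\le2$.

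Given the marks and the positions of the cases, the non-cases fill the remaining places at random. A fraction $(Z\ell-K)/(M-K)\le Z/s$ of these places lie in marked pools. Thus a specified non-case lies in a positive pool with probability at most $(K+2)\rho$. Two specified non-cases both do so with probability at most $(K+3)^2\rho^2$.

The rounds are independent given the statuses. Moreover, $K$ has bounded moments, also conditionally on the statuses of one or two individuals. Since $\delta\le\rho^r$, it follows that, uniformly on $\mathcal I$,

$$
v(a)=O(\rho^r),\qquad E_a(U_1U_2)=O(\delta^2+\delta\rho^r+\rho^{2r})=O(\rho^{2r}).
\tag{A.11}
$$

In Lemma A.3 we can therefore take $m\asymp N\delta^2/\rho^r\asymp J\delta\gamma$. It remains to estimate $\bar p$ with mean squared error $O(\rho^r/N)$.

If $M\rho^r\le1$, use $\bar U$ in (A.4). By (A.11), its variance is $O\{(\rho^r+M\rho^{2r})/N\}=O(\rho^r/N)$. Its mean is $a(1-p_2)^r+(1-a)u(a)$, where $u(a)=E_a(U_1\mid Y_1=0)$ is nondecreasing. The derivative of the mean is thus at least $D(a)$.

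If $M\rho^r>1$, use the proportion of positive results among the $N/\ell$ independent first-round tests. Its mean is $p_1+\Delta\{1-(1-a)^\ell\}=O(\rho)$, with derivative of order $\ell$. By (A.4), the mean squared error is $O\{\rho/(N\ell)\}$. Finally, $\rho/\ell\le2/M<2\rho^r$. ∎

### A.8 Proof of Theorem 6.1

Let $\bar Y$ be the proportion of cases among the $N$ individuals. Let $\bar U_1$ and $\bar U_0$ be the mean scores of the cases and the non-cases. With $\widehat D=D(\widehat a)$,

$$
\widehat p-\widetilde p=(\widehat a-\bar Y)+\Big(\frac{\bar U_1-\bar U_0}{\widehat D}-1\Big)(\widetilde p-\bar Y)+\frac1{\widehat D}\sum_iw_i(U_i-\bar U_{Y_i}).
$$

The number of batches has order $N\delta$. The numbers of cases and of unit scores in a batch have bounded second moments. Hence

$$
\bar U_1=E(U_1\mid Y_1=1)+O_P\{(N\delta)^{-1/2}\},\qquad
\bar U_0=E(U_1\mid Y_1=0)+O_P\{\delta(N\delta)^{-1/2}\}.
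$$

Also $\widehat a-\bar Y=O_P\{(\delta/N)^{1/2}\}$, $\widehat D-D(\bar p)=O_P\{(N\delta)^{-1/2}\}$ and $\widetilde p-\bar Y=O_P(\delta)$. The first two terms of the decomposition are therefore $O_P\{(\delta/N)^{1/2}\}$, which is $o_P\{(\delta\sum_iw_i^2)^{1/2}\}$.

The protocol treats the individuals symmetrically. Given the covariates, the statuses, $\bar U_0$ and $\bar U_1$, the individuals with unit scores form independent simple random samples of the cases and of the non-cases. The last sum thus has conditional mean zero and conditional variance at most

$$
2(1-\bar U_1)\sum_iw_i^2Y_i+2\bar U_0\sum_iw_i^2 .
$$

By (A.9), with probability tending to one we have $1-\bar U_1\le2\varepsilon$, $\bar U_0\le2\varepsilon\delta$ and $\widehat D\ge4/5$. Apply Chebyshev's inequality conditionally, and then use $E(Y_i\mid X_i)\le c_0\delta$. The upper limit of the probability is at most $(25/4)(c_0+1)\varepsilon/\eta^2$. ∎
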